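# A Short Closure Proof for One-Sided Instance-Based Boundary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smirnov, Sprinkhuizen-Kuyper and van den Herik showed that a version space can be represented by its positive instances and one maximal boundary set per negative instance, with efficient updates and queries. We give a short, self-contained proof with the same hypotheses and complexity bounds. The stored sets decide whether the closure of a set of instances avoids the negative data. Correctness, the collapse test and classification all follow from this observation.

## 1 Introduction

A version space consists of the descriptions that agree with the training data. Mitchell [7] represented it by its minimal and maximal members, of which there may be exponentially many. Instance-based boundary sets [9] keep a separate boundary for each training instance. Smirnov, Sprinkhuizen-Kuyper and van den Herik [10] found that one side of this structure suffices, and called it *instance-based maximal boundary sets* (IBMBS).

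Their main result has two parts. The IBMBS are *correct*: they determine the version space [10, theorem 16]. Under stated conditions they are also *useful*: they are small, and they support addition, retraction, collapse detection and classification efficiently [10, section 6]. The proof quotes eight theorems from [7,9] and derives further auxiliary statements from them.

This paper proves both parts from the definitions. The idea is to apply the membership test of the IBMBS to arbitrary sets of instances, and not only to descriptions. Applied to the positive data, the test detects collapse. Applied to the positive data and one further instance, it detects a negative classification. One lemma therefore handles all the queries, and a second handles finiteness and all the updates. Neither lemma needs more than two sentences of proof.

Section 2 fixes the notation. Section 3 proves the two lemmas, correctness and finiteness. Section 4 derives the algorithms, section 5 bounds their costs, and section 6 assembles the full theorem. Section 7 treats the dual representation, section 8 discusses earlier work, and section 9 concludes.

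## 2 Formalisation

We use the setting of [10], written in terms of sets. Subsection 2.1 defines version spaces and closures, and subsection 2.2 lists the conditions on the language.

### 2.1 Version Spaces

Let $I$ be the universe of instances. In [10] different descriptions cover different subsets of $I$. We may therefore regard the concept language $L$ as a family of subsets of $I$. Then "$c$ covers $i$" means $i\in c$, and "$g$ is more general than $c$" means $g\supseteq c$.

**Definition 1 (Version Space).** For sets $P,N\subseteq I$ of positive and negative instances, let
$$VS(P,N)=\{c\in L \mid P\subseteq c,\ c\cap N=\emptyset\}.$$
For $n\in I$, let $G(P,n)$ be the set of maximal members of $VS(P,\{n\})$.

**Definition 2 (Closure).** For $X\subseteq I$, let $\mathrm{cl}(X)$ be the intersection of all $c\in L$ that contain $X$. If there is no such $c$, let $\mathrm{cl}(X)=I$.

A closure need not belong to $L$, but $\mathrm{cl}(c)=c$ for every $c\in L$.

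### 2.2 Admissible Concept Languages

**Definition 3 (Admissibility).** $L$ is *admissible* if, in every subfamily of $L$, each member lies below a maximal member and above a minimal member.

We assume throughout that $L$ is admissible. The next two properties are assumed only where they are named.

**Definition 4 (Properties IP and G).** $L$ has *property IP* if it contains the intersection of each of its nonempty subfamilies. It has *property G* if, for all $i,n\in I$,
$$\{g\in G(\emptyset,n)\mid i\notin g\}=\{g\in G(\emptyset,i)\mid n\notin g\}.$$

## 3 Instance-Based Maximal Boundary Sets

Subsection 3.1 determines what the representation tests and deduces correctness. Subsection 3.2 determines how it depends on $P$ and deduces finiteness. All sets may be infinite unless we say otherwise.

### 3.1 Definition and Correctness

**Definition 5 (IBMBS).** Let $P,N\subseteq I$ with $N\neq\emptyset$. The IBMBS of $VS(P,N)$ are the pair $\langle P,(G(P,n))_{n\in N}\rangle$. We call the sets $G(P,n)$ with $n\in N$ the *stored sets*. A set $X\subseteq I$ *passes* if every stored set has a member that contains $X$.

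**Lemma 6 (Separation).** *Let $P\subseteq X\subseteq I$ and $n\in I$. Some member of $G(P,n)$ contains $X$ if and only if $n\notin\mathrm{cl}(X)$. Hence*
$$X\text{ passes}\iff \mathrm{cl}(X)\cap N=\emptyset. \tag{1}$$

*Proof.* As $P\subseteq X$, the condition $n\notin\mathrm{cl}(X)$ says exactly that some member of $VS(P,\{n\})$ contains $X$, and by admissibility such a member can be chosen maximal. □

**Theorem 7 (Correctness).** *A description $c\in L$ belongs to $VS(P,N)$ if and only if $P\subseteq c$ and, for every $n\in N$, some $g\in G(P,n)$ contains $c$.*

*Proof.* Both sides require $P\subseteq c$. Given this, apply (1) to $X=c=\mathrm{cl}(c)$. □

*Example 1.* Let $I=\{0,1\}^3$. Let $L$ consist of the empty set and the patterns over $\{0,1,*\}$, where $*$ matches either value. Then $G(\emptyset,n)$ consists of the three patterns that fix a single position and disagree with $n$ there. Properties IP and G both hold. For $P=\{111\}$ and $N=\{001,100\}$ the stored sets are
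$$G(P,001)=\{1{*}{*},\ {*}1{*}\},\qquad G(P,100)=\{{*}1{*},\ {*}{*}1\}.$$
The pattern $1{*}1$ contains $P$ and passes, so it lies in the version space. The pattern $1{*}{*}$ fails at the second stored set.

### 3.2 Finiteness

More positive data can only remove members from a stored set.

**Lemma 8 (Filtering).** *If $Q\subseteq X\subseteq I$ and $n\in I$, then $G(X,n)=\{g\in G(Q,n)\mid X\subseteq g\}$.*

*Proof.* A description containing $X$ has the same supersets in $VS(X,\{n\})$ as in $VS(Q,\{n\})$. So it is a maximal member of one exactly when it is a maximal member of the other. □

**Theorem 9 (Finiteness).** *Finite IBMBS have finite training sets. The IBMBS are finite for all finite training sets if and only if $G(\emptyset,n)$ is finite for every $n\in I$.*

*Proof.* The IBMBS consist of $P$ and one stored set for each $n\in N$. By lemma 8 that set is contained in $G(\emptyset,n)$, with equality when $P=\emptyset$. □

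This is [10, theorem 22] with the quantifier over training sets made explicit. The quantifier is needed for necessity. If $L$ consists of the singletons of an infinite universe, then one positive and one negative instance give finite IBMBS, although every $G(\emptyset,n)$ is infinite.

## 4 Algorithms of the IBMBS

We now derive the four algorithms of [10]. The two updates come from lemma 8 and the two queries from lemma 6. To *build* $G(Q,i)$ means to generate $G(\emptyset,i)$ and keep the members that contain $Q$. By lemma 8 this gives the right set.

### 4.1 Instance Addition

To add a negative instance $i$, build and store $G(P,i)$. The other stored sets do not depend on $N$ and stay unchanged.

To add a positive instance $i$, insert it into $P$ and delete every stored description that omits $i$. This is lemma 8 with $Q=P$ and $X=P\cup\{i\}$.

### 4.2 Instance Retraction

To retract a negative instance, discard its stored set. As in [10], this requires $|N|>1$.

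To retract a positive instance $i$, replace $P$ by $Q=P\setminus\{i\}$ and build $G(Q,i)$. Then, for each $n\in N$, append to the stored set of $n$ the members of $G(Q,i)$ that omit $n$. The next theorem justifies this.

**Theorem 10 (Retraction).** *If property G holds, $i\in P$ and $Q=P\setminus\{i\}$, then $G(Q,n)$ is the disjoint union of $G(P,n)$ and $\{g\in G(Q,i)\mid n\notin g\}$.*

*Proof.* By lemma 8, the members of $G(Q,n)$ that contain $i$ form $G(P,n)$. For the others, restrict both sides of property G to descriptions containing $Q$. By lemma 8 this gives $\{g\in G(Q,n)\mid i\notin g\}=\{g\in G(Q,i)\mid n\notin g\}$. □

### 4.3 Version-Space Collapse

Under property IP, a set that passes has a consistent description as its closure.

**Theorem 11 (Collapse).** *Let property IP hold and $P\subseteq X\subseteq I$. Then $VS(X,N)\neq\emptyset$ if and only if $X$ passes. In that case $\mathrm{cl}(X)$ is the least member of $VS(X,N)$.*

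*Proof.* Every member of $VS(X,N)$ contains $\mathrm{cl}(X)$ and avoids $N$, so if there is one, $X$ passes by (1). Conversely, if $X$ passes, then $\mathrm{cl}(X)$ avoids the nonempty set $N$. Thus $\mathrm{cl}(X)\neq I$, so it is the intersection of a nonempty subfamily of $L$. By property IP it lies in $L$, and hence in $VS(X,N)$. □

Take $X=P$. Every stored description contains $P$, so $VS(P,N)$ is empty exactly when some stored set is empty. The collapse algorithm checks this.

### 4.4 Instance Classification

Suppose that $VS(P,N)\neq\emptyset$. An instance is classified "$+$" if all members of $VS(P,N)$ contain it, "$-$" if none does, and "?" otherwise.

**Theorem 12 (Classification).** *Let property IP hold and $VS(P,N)\neq\emptyset$. An instance $i$ is classified "$+$" if and only if $G(P,i)=\emptyset$. It is classified "$-$" if and only if $P\cup\{i\}$ does not pass.*

*Proof.* All members of $VS(P,N)$ contain $i$ exactly when the least member $\mathrm{cl}(P)$ does. By lemma 6 with $X=P$, this means $G(P,i)=\emptyset$. The second claim is theorem 11 with $X=P\cup\{i\}$. □

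The algorithm builds $G(P,i)$ and answers "$+$" if it is empty. Otherwise it answers "$-$" if some stored set has no member containing $i$, and "?" in the remaining case. In [10] the first step adds $i$ as a negative instance and tests for collapse. That is the same test, because the sets already stored are nonempty.

*Example 2.* In example 1, adding the positive instance $101$ deletes ${*}1{*}$ from both stored sets. Retracting it builds $G(\{111\},101)=\{{*}1{*}\}$ and returns this pattern to both. The instance $000$ is classified "$-$", since no member of $G(P,001)$ contains it.

## 5 Analysis

We use the cost parameters of [10]. For all $n\in I$, let $\Gamma\ge1$ bound the size of $G(\emptyset,n)$, and let $t$ bound the time to generate it. Let $t_m$ bound the time of a test $i\in g$. Space is counted in instances and descriptions. Inserting or discarding a given list entry takes constant time.

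By lemma 8 every stored set has at most $\Gamma$ members, so the space is $O(|P|+|N|\Gamma)$. A build takes time $O(t+|P|\Gamma t_m)$. A *scan*, which makes at most $\Gamma$ cover tests for each $n\in N$, takes time $O(|N|\Gamma t_m)$. The union in theorem 10 is disjoint, so no search for duplicates is needed. This gives table 1, whose bounds are those of [10, table 1].

**Table 1.** Worst-case running times

| Operation | Work | Time |
|---|---|---|
| Add positive | one scan | $O(\lvert N\rvert\Gamma t_m)$ |
| Add negative | one build | $O(t+\lvert P\rvert\Gamma t_m)$ |
| Retract positive | one build, one scan | $O(t+(\lvert P\rvert+\lvert N\rvert)\Gamma t_m)$ |
| Retract negative | discard one entry | $O(1)$ |
| Collapse | $\lvert N\rvert$ emptiness tests | $O(\lvert N\rvert)$ |
| Classify | one build, one scan | $O(t+(\lvert P\rvert+\lvert N\rvert)\Gamma t_m)$ |

## 6 Usefulness of the IBMBS

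In [10] a representation is *useful* if it meets four requirements:

- It is finite.
- It is compact: its size is not governed by the number of consistent descriptions.
- It is efficiently computable: it has polynomial size and polynomial-time instance addition.
- All four of its algorithms run in polynomial time.

Here "polynomial" refers to $|P|$, $|N|$, $\Gamma$, $t$ and $t_m$.

**Theorem 13 (Main Result of [10]).** *Let $L$ be admissible and $N\neq\emptyset$. Then the IBMBS represent $VS(P,N)$ correctly. If $P$, $N$ and all the sets $G(\emptyset,n)$ are finite, then the IBMBS are finite and have size $O(|P|+|N|\Gamma)$. Within the bounds of table 1 they then support:*

1. *instance addition;*
2. *instance retraction, if property G holds;*
3. *the collapse test and instance classification, if property IP holds.*

*In particular, under these finiteness conditions and both properties, the IBMBS are useful.*

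*Proof.* Correctness is theorem 7, and finiteness is theorem 9. Section 4 verifies the algorithms. The bounds of section 5 are polynomial and do not involve $|VS(P,N)|$. □

## 7 Instance-Based Minimal Boundary Sets

Replace every description by its complement in $I$, and exchange $P$ with $N$. This preserves consistency and admissibility, and it reverses inclusion. For $P\ne\emptyset$, theorem 13 therefore transfers to the dual representation of [10], which stores $N$ and, for each $p\in P$, the minimal members of $VS(\{p\},N)$. Property IP becomes closure under nonempty unions. In property G, the finiteness condition and the cost parameters, the sets $G(\emptyset,n)$ are replaced by the sets of minimal members of $VS(\{p\},\emptyset)$.

## 8 Comparison with Relevant Work

The representation, the algorithms and the theorem are due to [10], which builds on [9]. Table 2 compares the ingredients of the two proofs. The middle column lists only the results that [10] quotes without proof, in the numbering of that paper.

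**Table 2.** Ingredients of the two proofs

| Part | Quoted in [10] | Proved and used here |
|---|---|---|
| Correctness | theorems 14, 15 | lemma 6 at $X=c$ |
| Collapse | theorems 28, 29 | lemma 6 at $X=P$ |
| Classification | theorems 28, 29, 31, 32, 34 | lemma 6 at $X=P$ and $X=P\cup\{i\}$ |
| Finiteness and updates | theorem 19 | lemma 8 |

For correctness alone, the argument of [10] is already short. We remove its two auxiliary theorems and keep its passage to a maximal description. That step is unavoidable, since for $P=\emptyset$ and $N=\{n\}$ it is what the theorem asserts.

The larger saving is in the queries. In [10] collapse and negative classification are each reduced to the spaces $VS(P,\{n\})$ and then transferred to their boundaries, by separate chains of results. Equivalence (1) replaces both chains as well as the correctness argument. The updates follow the known route: lemma 8 is Mitchell's rule for positive instances [7], stated for any number of them and proved here, and the split in theorem 10 is that of [10].

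Our tools are classical. The closure of the positive data is the standard hypothesis for intersection-closed classes; see Helmbold, Sloan and Warmuth [2]. Ganter and Kuznetsov [1] study version spaces through formal concept analysis. Lemma 6 is a form of the familiar fact that a closure is determined by the maximal closed sets omitting each point. Mannila and Räihä [6] use such sets for functional dependencies. Hirsh [3] gave a one-sided representation that keeps the minimal boundary and a list of negative instances. Treating instances as separate constraints goes back at least to Hirsh [4] and Sebag [8]. Hirsh, Mishra and Pitt [5] reduce version-space operations to consistency, as we do for negative classification. Our contribution is to organise the proof for the IBMBS around (1), which holds whether or not the language is closed under intersections.

## 9 Conclusion

For every set $X$ containing the positive data, the IBMBS decide whether $\mathrm{cl}(X)$ avoids the negative data, and their stored sets change with the positive data by filtering. These two facts yield the correctness and usefulness results of [10], with the same hypotheses and bounds and without any quoted theorem.
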